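# Optimal Online EV Charging under Real-time Pricing with Nonlinear Dissatisfaction

Claude

*Autonomous unpublished manuscript*

*Abstract*—An electric vehicle (EV) that buys energy at bounded real-time prices, and may leave at any moment, must weigh its bill against the dissatisfaction of leaving partly charged. Yi, Lin and Chen found the optimal deterministic competitive ratio for linear dissatisfaction and left general models open. We determine this ratio, and give an algorithm attaining it, for every *regular* dissatisfaction function. This class contains all convex functions and all functions, with jumps allowed, that value each unit of energy at no less than the minimum price. The result holds for every capacity and rate limit, and it allows a guaranteed minimum charge. For all other non-increasing, right-continuous functions we determine the ratio within an additive 1, and exactly if the rate limit may vary arbitrarily and no minimum charge is required.

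We also give explicit bounds without a minimum charge. Let $\rho$ be the ratio of never charging. For convex functions the optimal ratio is at most $\min\{\sqrt\rho,\,p_{\max}/p_{\min}\}$, and neither rate limits nor randomization change it. Without convexity this bound fails. For a lump-sum penalty, a battery that needs $c$ slots and a sufficiently wide price range, the optimal deterministic ratio is asymptotic to $\sqrt{\rho(1+\frac12+\dots+\frac1c)}$ as $\rho\to\infty$.

## I. Introduction

Real-time pricing rewards EV owners for moving their load to cheap hours. An owner who waits for such hours, however, risks leaving with too little energy. When neither future prices nor the departure time can be predicted, this trade-off is naturally studied by competitive analysis.

Yi, Lin and Chen [1] modeled the risk by a penalty of $\alpha$ per uncharged unit. They obtained the optimal deterministic ratio and bounded it by $\min\{\sqrt{\alpha/p_{\min}},\,p_{\max}/p_{\min}\}$. Among their open directions were more general dissatisfaction models and algorithms that commit to a minimum charge.

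Linearity is a real restriction. The first kilowatt-hours usually matter more than the last, and dissatisfaction drops abruptly once the battery can cover a planned trip. Under a rate limit, such drops force an algorithm to buy energy before it has any value. Our contributions are as follows.

▷ In Sec. V-A, we determine the optimal deterministic ratio $\pi^*$ for every regular dissatisfaction function, with rate limits and a minimum commitment (Theorem 6). A simple quota rule attains it.

▷ In Sec. V-B, we show that for convex dissatisfaction $\pi^*$ is independent of the rate limit and optimal among randomized algorithms. Without commitment, the bound of [1] extends to this whole class (Theorem 7).

▷ In Sec. V-C, we drop regularity. The optimal deterministic ratio then lies in $[\pi^*,\pi^*+1]$. We characterize it exactly for arbitrarily varying rate limits without commitment (Theorem 9).

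▷ In Sec. VI, we solve three models explicitly. For a unit rate limit, integer capacity and no commitment, we also find the worst case over regular functions within a factor of 5 (Theorem 12). It contains a logarithmic term that the linear model does not have.

## II. Related Work

The closest work is [1]; its journal version [2] states the same guarantee. Its algorithms buy just enough to hold the current ratio at a target. This idea comes from one-way trading [3] and is developed in [4]. Related problems include $k$-search [5], trading with rate limits [6], switching costs [7], known horizons [8] and peak charges [9]. To our knowledge, none of these works treats a general nonlinear penalty on the final shortfall.

Huang and Kim [10] and Tan et al. [11], [12] characterize optimal ratios for a seller with convex production costs, through differential or difference equations. Our convex case is a minimization counterpart of those results. Their objectives differ from ours, and their analyses rely on convexity.

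Our algorithm is a buyer's version of the *nested booking limits* of revenue management. Ball and Queyranne [13] and Lan et al. [14] proved such limits optimal for linear revenue by reducing to a few extreme inputs. We borrow that policy and that style of reduction. Decreasing price sequences and derandomization by averaging go back to [3]. What is new here is the family of extreme inputs for nonlinear penalties, and the characterizations and bounds that follow from it.

## III. EV Charging Problem Formulation

In slot $t$, a price $p(t)\in[p_{\min},p_{\max}]$ and a rate limit $r(t)\in\mathcal R$ are revealed, and the algorithm irrevocably charges $v(t)$. Here $0<p_{\min}<p_{\max}$, $\theta\triangleq p_{\max}/p_{\min}$, and $\mathcal R\subseteq(0,\infty)$ is a known nonempty set. The number of slots $T\ge0$ is unknown. For a real capacity $c>0$, the problem is

$$\min\ \sum_{t=1}^Tp(t)v(t)+D\Big(\sum_{t=1}^Tv(t)\Big)\quad\text{s.t.}\quad\sum_{t=1}^Tv(t)\le c,\quad0\le v(t)\le r(t).$$

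The known function $D:[0,c]\to[0,\infty)$ gives the dissatisfaction at departure. Throughout, it is non-increasing and right-continuous, with $D(0)>0$. The model of [1] is $D(x)=\alpha(c-x)$ with $\mathcal R=\{1\}$.

An algorithm is $\pi$-competitive if its objective value is at most $\pi\cdot OPT$ on every input, where $OPT$ is the offline optimum. For randomized algorithms we use the expected value and an oblivious adversary.

Call $q(t)\triangleq p(t)-p_{\min}\in[0,u]$ the *premium*, where $u\triangleq p_{\max}-p_{\min}$. With

$$H(x)\triangleq p_{\min}x+D(x),$$

the objective equals $\sum_tq(t)v(t)+H(\sum_tv(t))$. As $H$ is lower semicontinuous, it has a minimum $h>0$ and a smallest minimizer $z$. We assume $z>0$, since otherwise never charging is optimal. Never charging has ratio $\rho\triangleq D(0)/h>1$, which is $\alpha/p_{\min}$ in the linear model. Note that

$$p_{\min}z\le h,\qquad uz\le(\theta-1)h.\tag{1}$$

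**Definition 1.** $D$ is *regular* if $H$ is non-increasing on $[0,z]$.

Every convex $D$ is regular. So is every $D$ with $D(x)-D(y)\ge p_{\min}(y-x)$ for all $x<y$, which is the nonlinear form of the assumption $\alpha\ge p_{\min}$ in [1]. A pure step function is not regular.

We also allow a *commitment* $m\in[0,z]$: the algorithm must always end with at least $\min\{m,\sum_tr(t)\}$ units. The offline benchmark is not bound by it. Setting $m=0$ removes the requirement.

## IV. Optimal Offline Algorithm

The cheapest way to obtain $y$ units is to fill the slots in order of increasing premium. If $F(y)$ is the resulting premium cost, then

$$OPT=\min_y\{F(y)+H(y)\}\ge h.$$

For $x,s\ge0$ and $q\in[0,u]$, define

$$K(x)\triangleq\min_{0\le y\le\min\{x,c\}}H(y),\qquad B(q,s)\triangleq\min_{y\ge0}\{qy+K(s+y)\}.$$

The function $K$ is non-increasing and lower semicontinuous, and it equals $h$ on $[z,\infty)$. Regularity means that $K=H$ on $[0,z]$. If $D$ is convex, so is $K$.

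An input offering $s$ units at premium $0$ and at least $c$ units at premium $q$ has $OPT\le B(q,s)$. The minimum defining $B$ is attained at some $y\le z$, so

$$h=B(0,s)\le B(q,s)\le B(q',s)\le B(q,s)+(q'-q)z\qquad(q\le q').\tag{2}$$

## V. Optimal Online Algorithms

Proofs not given here are in the Appendix.

### A. Regular Dissatisfaction

We first see why holding the current ratio at a target is not enough.

> Let $c\ge2$ be an integer and $\mathcal R=\{1\}$. Consider the *lump-sum* model
> $$D(x)=p_{\min}(c-x)+(\rho-1)p_{\min}c\cdot\mathbf 1[x<c].\tag{3}$$
> Offer $c$ slots at price $p_{\min}$. During the first $c-1$ slots, doing nothing is offline optimal, so a rule that reacts to the current ratio buys nothing. In the last slot $OPT$ falls by a factor $\rho$, and it is too late to fill the battery.

A *quota* is a non-increasing function $X:[0,u]\to[m,z]$. The algorithm $ALG(X)$ charges as much as it can, subject to buying at most $X(q)$ units in total at premiums $q$ or higher. Writing $A_t(q)\triangleq\sum_{\tau\le t:\,q(\tau)\ge q}v(\tau)$, it outputs

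$$v(t)=\min\Big\{r(t),\ \min_{\tau\le t:\ q(\tau)\le q(t)}\big[X(q(\tau))-A_{t-1}(q(\tau))\big]\Big\}.\tag{4}$$

The premium it pays in slots of premium at least $q$ is at most

$$S_X(q)\triangleq qX(q)+\int_q^uX.$$

Let $\mathcal S$ be the set of finite sums of elements of $\mathcal R$, including $0$. In the model of [1], $\mathcal S=\{0,1,2,\dots\}$.

**Definition 2.** A quota $X$ is *$\pi$-feasible* if

$$S_X(q)+K(X(q)+s)\le\pi B(q,s)\qquad\text{for all }q\in[0,u],\ s\in\mathcal S.\tag{5}$$

We let $\pi^*$ be the infimum of the $\pi$ for which a $\pi$-feasible quota exists.

Condition (5) describes one kind of input. The premium descends slowly to $q$, then $s$ units are offered at premium $0$, and then the EV leaves. Taking $q=0$ and $s\ge z$ gives the budget

$$\int_0^uX\le(\pi-1)h.\tag{6}$$

By (1), the quota $X\equiv z$ is $\theta$-feasible, so $1\le\pi^*\le\theta$. The next lemma shows that these special inputs control all others.

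**Lemma 3.** *If $X$ is $\pi$-feasible, then $ALG(X)$ meets the commitment. It is $\pi$-competitive if $D$ is regular, and $(\pi+1)$-competitive for every $D$.*

To compute $\pi^*$, fix $n$ and put $\delta=u/n$ and $q_j=j\delta$. Let $\pi_n$ be the infimum of the $\pi$ for which some $z\ge x_1\ge\dots\ge x_n\ge x_{n+1}=m$ satisfy

$$q_jx_j+\delta\sum_{i=j+1}^nx_i+K(x_j+s)\le\pi B(q_j,s)\qquad\text{for all }1\le j\le n,\ s\in\mathcal S.\tag{7}$$

**Lemma 4.** *We have $\pi_n\le\pi^*\le(1+\frac{\theta-1}n)\pi_n$, and a $\pi^*$-feasible quota $X^*$ exists. System (7) is solvable if and only if the following pass succeeds: for $j=n,\dots,1$, take the least $x_j\in[x_{j+1},z]$ satisfying the constraints of index $j$.*

Thus bisection on $\pi$ approximates $\pi^*$ to any accuracy, and it also yields a quota with that accuracy.

**Lemma 5.** *For every $D$, a $\pi$-competitive algorithm that meets the commitment has $\pi\ge\pi^*/2$. If the algorithm is deterministic or $D$ is convex, then $\pi\ge\pi^*$.*

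**Theorem 6.** *Let $D$ be regular. For every $c$, $\mathcal R$ and $m\in[0,z]$, $ALG(X^*)$ has competitive ratio exactly $\pi^*$. This is optimal among deterministic online algorithms that meet the commitment, and within a factor of 2 of optimal among randomized ones.*

*Proof:* Lemma 4 provides $X^*$, Lemma 3 gives the upper bound, and Lemma 5 gives the lower bounds. ∎

### B. Convex Dissatisfaction

Let $\pi_{\rm lin}(\rho)$ be the root in $(1,\rho)$ of

$$\pi\ln\frac{\rho-1}{\rho-\rho/\pi}=1.\tag{8}$$

This is equation (13) of [1]. As observed there, $e^{1/\pi}\ge1+1/\pi$ gives $\pi_{\rm lin}(\rho)\le\sqrt\rho$.

**Theorem 7.** *Let $D$ be convex. A quota is $\pi$-feasible as soon as (5) holds for $s=0$. Hence $\pi^*$ does not depend on $\mathcal R$. It is optimal among randomized algorithms, and if $m=0$, then*

$$\pi^*\le\min\{\pi_{\rm lin}(\rho),\theta\}\le\min\{\sqrt\rho,\theta\}.$$

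For linear $D$ and $m=0$, the choice $\mathcal R=\{c\}$ removes the rate limit, so $\pi^*$ is the ratio of [1, Theorem 4]. That ratio is therefore attained exactly for every real $c$ and under time-varying limits, and randomization cannot improve it.

### C. Arbitrary Dissatisfaction

Lemmas 3–5 place the optimal deterministic ratio of every $D$ in $[\pi^*,\pi^*+1]$. The gap arises because $H$ may rise before it falls, so that even charging at $p_{\min}$ can hurt for a while. We close the gap when $\mathcal R=(0,\infty)$ and $m=0$.

Here we allow any non-increasing $X:[0,u]\to[0,c]$. The algorithm $ALG_{stop}(X)$ follows (4) with one exception. If stopping at some point of the prescribed purchase would give an objective value of at most $\pi h$, it stops there and never charges again. Define

$$\Sigma(w)\triangleq\int_0^u\min\{w,X(q)\}\,dq,\qquad\phi(w)\triangleq\big|\{q:X(q)>w\}\big|,$$

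where $|\cdot|$ is Lebesgue measure. Then $\Sigma$ is concave, with right derivative $\phi$.

**Definition 8.** $X$ is *$\pi$-admissible* if, for all $0\le w\le x\le X(0)$, at least one of the following holds:

(i) $\Sigma(w)+H(x')\le\pi h$ for some $x'\in[w,x]$;

(ii) $\Sigma(w)+H(x)\le\pi\big(\phi(w)[y-x+w]^++H(y)\big)$ for all $y\in[0,c]$, where only $y\le x$ is required if $w<X(u)$.

**Theorem 9.** *Let $\mathcal R=(0,\infty)$ and $m=0$, and let $D$ be arbitrary. If $X$ is $\pi$-admissible, then $ALG_{stop}(X)$ is $\pi$-competitive. The infimum of the ratios of deterministic online algorithms equals the infimum of the $\pi$ for which a $\pi$-admissible $X$ exists.*

## VI. Performance Evaluation

Our evaluation is analytical. We solve three models and then bound the worst case.

### A. Explicit Ratios

A quota is optimal if it is as small as possible at each premium and still exhausts the budget (6).

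**Lemma 10.** *Let $X$ be $\pi$-feasible with $\int_0^uX=(\pi-1)h$. Suppose that for almost every $q$ and every $x\in[m,X(q))$, some $s\in\mathcal S$ has $qx+\int_q^uX+K(x+s)>\pi B(q,s)$. Then $\pi^*=\pi$.*

**Corollary 11.** *(a) Commitment. Let $D(x)=\alpha(c-x)$ with $p_{\min}<\alpha\le p_{\max}$. Let $m=\gamma c$ and $\eta=\gamma p_{\max}+(1-\gamma)\alpha$. Then $\pi^*$ is the root in $(\eta/\alpha,\eta/p_{\min}]$ of*

$$\pi\ln\frac{\alpha-p_{\min}}{\alpha-\eta/\pi}=1-\gamma.$$

*(b) Quadratic. Let $D(x)=\frac a2(c-x)^2$ with $p_{\min}<ac\le p_{\max}$, and let $m=0$. Then $\pi^*$ is the root in $(1,\rho)$ of*

$$\ln\frac{\rho-1}{\rho-\rho/\pi}=\frac4{\sqrt{4\pi-1}}\arctan\frac1{\sqrt{4\pi-1}}.$$

*(c) Lump sum. Let $D$ be given by (3), with integer $c\ge1$, $\mathcal R=\{1\}$ and $m=0$. Then $\pi^*$ is the root in $(1,\rho)$ of $W_c=\rho-1$, where*

$$W_0=\rho-\pi,\qquad W_k=W_{k-1}+\min\Big\{\frac{\theta-1}c,\ \frac{W_{k-1}}{k\pi}\Big\}.$$

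*If $\theta\ge c\rho$, this equation is*

$$\prod_{k=1}^c\Big(1+\frac1{k\pi}\Big)=\frac{\rho-1}{\rho-\pi}.\tag{9}$$

Write $\ell_n\triangleq\sum_{k=1}^n1/k$. For $c=1$, where the rate limit is vacuous, (9) gives $\pi^*=\sqrt\rho$. For any $c$ it gives $\pi^*\ge\sqrt\rho$. For fixed $c$ and $\rho\to\infty$, it therefore reads $(\ell_c+o(1))/\pi=(\pi-1)/(\rho-\pi)$, so that

$$\pi^*\sim\sqrt{\rho\,\ell_c}.$$

A rate limit thus makes the lump-sum problem harder, although it has no effect on any convex problem. For example, at $\rho=10$ the quadratic and linear equations give about $2.3$ and $2.6$. Equation (9) with $c=24$ gives about $5.4$, well above $\sqrt{10}$.

### B. The Worst Dissatisfaction Function

**Theorem 12.** *Let $\mathcal R=\{1\}$ and $m=0$. Put*

$$\Lambda=1+\min\Big\{\ell_{\lceil c\rceil-1},\ \Big[\ln\frac{\theta(\theta-1)}{\rho-1}\Big]^+\Big\},\qquad M=\min\big\{\theta,\ \rho,\ 1+\sqrt{(\rho-1)\Lambda}\big\}.$$

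*Every $D$ has $\pi^*\le M$. For every integer $c\ge1$ and all $\rho,\theta>1$, the regular function (3) has $\pi^*\ge M/5$.*

## VII. Conclusion

Nested quotas are optimal among deterministic algorithms for every regular dissatisfaction function, with or without a minimum commitment. Without commitment, the square-root bound of [1] holds for all convex functions but fails for non-convex ones.

Two gaps remain. For irregular functions under a fixed rate limit, we know the deterministic ratio only within an additive 1. For regular non-convex functions, we know the randomized ratio only within a factor of 2. We have not addressed known departure times.

## VIII. Appendix

### A. Proof of Lemma 3

*Proof:* We first check by induction that $A_t\le X$. Only levels $q\le q(t)$ change in slot $t$. For such $q$, let $q'\le q(t)$ be the least observed premium with $q'\ge q$. By (4), $A_t(q)=A_t(q')\le X(q')\le X(q)$.

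Hence the final charge is $x=A_T(0)\le z$. By (6), the total premium paid is

$$P=\int_0^uA_T\le(\pi-1)h.$$

Call an observed premium $q$ *tight* if $A_T(q)=X(q)$. If $v(t)<r(t)$, then by (4) some observed premium at most $q(t)$ is tight.

If no premium is tight, every slot is fully used. Otherwise let $q^*$ be the least tight premium, and call the slots with premium below $q^*$ *cheap*. Cheap slots are fully used. Let $s\in\mathcal S$ be their total volume and $P_0$ their premium cost. Then

$$x=X(q^*)+s,\qquad P\le P_0+S_X(q^*).\tag{10}$$

In both cases the commitment is met.

Suppose the offline optimum buys $y$ units. If $y\le x$, then

$$P+K(x)\le(\pi-1)h+H(y)\le\pi\,OPT.$$

If $y>x$, some slot is not fully used, so $q^*$ exists. Since $y>s$, we have $F(y)\ge P_0+q^*(y-s)$, and so $OPT\ge P_0+B(q^*,s)$. By (10) and (5),

$$P+K(x)\le P_0+\pi B(q^*,s)\le\pi\,OPT.$$

The algorithm's value is $P+H(x)$. If $D$ is regular, then $H(x)=K(x)$. In general $K(x)\ge D(x)$, so $H(x)-K(x)\le p_{\min}z\le h\le OPT$. ∎

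### B. Proof of Lemma 4

*Proof:* If $X$ is $\pi$-feasible, then $x_j=X(q_j)$ solves (7), because $\delta\sum_{i=j+1}^nX(q_i)\le\int_{q_j}^uX$. Hence $\pi_n\le\pi^*$.

Conversely, given a solution of (7), put $X=x_j$ on $(q_{j-1},q_j]$ and $X(0)=x_1$. On the $j$-th interval, the left side of (5) equals that of (7). By (1) and (2), on this interval

$$B(q_j,s)\le B(q,s)+\delta z\le\Big(1+\frac{\theta-1}n\Big)B(q,s).$$

The same holds at $q=0$ with $j=1$. This proves the upper bound on $\pi^*$.

Next, take feasible quotas whose ratios tend to $\pi^*$. By Helly's selection theorem, a uniformly bounded sequence of monotone functions has a subsequence that converges at every point. Let $X^*$ be the limit. The terms $S_X(q)$ converge by bounded convergence, and $K$ is lower semicontinuous. So $X^*$ is $\pi^*$-feasible.

Finally, a successful pass solves (7). Conversely, let $x'$ be a solution, and suppose the pass has chosen $x_i\le x_i'$ for all $i>j$. Then $x_j'$ is a candidate at step $j$. The candidates form a closed set, so a least one exists and is at most $x_j'$. ∎

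### C. Proof of Lemma 5

*Proof:* Present blocks of slots with premiums $q_n,q_{n-1},\dots,q_1$, each of total volume at least $c$. Let $\tilde x_j$ be the algorithm's charge after the block of premium $q_j$, and let $x_j=\min\{\tilde x_j,z\}$. The commitment gives $x_n\ge m$. Summing by parts, the premium paid by the end of this block is $q_j\tilde x_j+\delta\sum_{i=j+1}^n\tilde x_i$.

Now cut the input after this block, and append slots of premium $0$ and total volume $s\in\mathcal S$. The final charge is at most $\tilde x_j+s$, and $K(\tilde x_j+s)=K(x_j+s)$. So the algorithm's value is at least the left side of (7), while $OPT\le B(q_j,s)$.

For a deterministic algorithm, $(x_j)$ therefore solves (7). For a randomized algorithm, (7) holds in expectation. If $D$ is convex, then $(\mathbb Ex_j)$ solves (7) by Jensen's inequality. In both cases $\pi\ge\pi_n$.

In general, let $\mu_j$ be the least median of $x_j$. These medians lie in $[m,z]$ and are ordered like the $x_j$. Each of the events $x_j\ge\mu_j$ and $x_j\le\mu_j$ has probability at least $1/2$, so

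$$\mu_j\le2\,\mathbb Ex_j,\qquad K(\mu_j+s)\le2\,\mathbb EK(x_j+s).$$

Thus $(\mu_j)$ solves (7) with $2\pi$, and $2\pi\ge\pi_n$. Let $n\to\infty$ and apply Lemma 4. ∎

### D. Proof of Theorem 7

*Proof:* Suppose (5) holds for $s=0$. Taking $q=0$ gives (6), so $S_X(q)\le\int_0^uX\le(\pi-1)h$ for all $q$.

Fix $q$, and let $y_q$ minimize $qy+K(y)$ over $y\ge0$. By convexity, $B(q,s)=B(q,0)-qs$ for $s\le y_q$, and $B(q,s)=K(s)$ for $s\ge y_q$. For $s\ge y_q$, the left side of (5) is at most $(\pi-1)h+K(s)\le\pi K(s)$. On $[0,y_q]$, the left side is convex in $s$, the right side is affine, and the inequality holds at both ends. So (5) holds for all $s\ge0$. Randomized optimality follows from Lemma 5.

It remains to prove $\pi^*\le\pi\triangleq\pi_{\rm lin}(\rho)$ when $m=0$. In the spirit of the decomposition in [1], we treat each infinitesimal unit as a linear problem. Put

$$\lambda_0=\frac{\rho/\pi-1}{\rho-1},\qquad\psi(\lambda)=\pi\ln\frac{1-\min\{\lambda,\lambda_0\}}{1-\lambda_0}\quad(\lambda\ge0).$$

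By (8), $\psi$ decreases from $\psi(0)=1$ to $0$. Moreover,

$$\lambda\psi(\lambda)+\int_\lambda^\infty\psi+1-\psi(\lambda)=\frac{\pi-1}{\rho-1}+\pi\min\{\lambda,\lambda_0\},\tag{11}$$

since both sides equal $1$ for $\lambda\ge\lambda_0$ and have derivative $\pi$ for $\lambda<\lambda_0$.

Let $-g$ be the right derivative of $K$. On $(0,z)$, $g$ is positive and non-increasing, and

$$\int_0^zg=(\rho-1)h,\qquad B(q,0)=h+\int_0^z\min\{q,g\}.$$

Define the quota $X(q)=\int_0^z\psi(q/g(w))\,dw$. As $g$ is non-increasing and $0\le\psi\le1$, we have $\int_0^zg\,\psi(q/g)\le\int_0^{X(q)}g$. Hence

$$K(X(q))\le h+\int_0^zg\,\big(1-\psi(q/g)\big).$$

Take $\lambda=q/g(w)$ in (11), multiply by $g(w)$, and integrate over $w$. This gives

$$S_X(q)+K(X(q))\le h+(\pi-1)h+\pi\int_0^z\min\{q,g\}=\pi B(q,0).\qquad∎$$

### E. Proof of Theorem 9

*Proof: Upper bound.* If the algorithm stops, its value is at most $\pi h\le\pi\,OPT$. Otherwise it coincides with (4), and we use the notation $x,P,q^*,s,P_0$ of Appendix A. Put $a=X(q^*)$. If no premium is tight, put $a=0$ and call every slot cheap. In both cases $x=a+s$ and $P\le\Sigma(a)+P_0$.

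The cheap volume with premium at least $q$ is at most $[X(q)-a]^+$. So any $k$ cheap units cost at most

$$\int_0^u\min\{k,[X(q)-a]^+\}\,dq=\Sigma(a+k)-\Sigma(a).\tag{12}$$

Taking $k=s$, we find $w\in[a,x]$ with $\Sigma(w)=\Sigma(a)+P_0\ge P$. Alternative (i) fails for $(w,x)$, since otherwise the algorithm would have stopped by the time its charge reached $x'$. So (ii) holds.

Suppose the offline optimum buys $y$ units. If $y\le s$, then (12) with $k=s-y$ and the concavity of $\Sigma$ give

$$F(y)\ge\Sigma(w)-\Sigma(x-y)\ge\phi(w)(y-x+w).$$

If $y>s$, then $q^*$ exists, $w\ge X(q^*)\ge X(u)$, and $\phi(w)\le q^*$. Applying the previous bound at $s$,

$$F(y)\ge F(s)+q^*(y-s)\ge\phi(w)(y-x+w).$$

In both cases (ii) applies to $y$. As $F(y)\ge0$, we obtain $P+H(x)\le\pi(F(y)+H(y))=\pi\,OPT$.

*Lower bound.* Let $\mathcal A$ be deterministic and $\pi$-competitive. With $\delta=u/n$, present blocks with premiums $q_n,\dots,q_1,q_0=0$, each made of $\lceil c/\delta\rceil$ slots with limit $\delta$. Let $x_j$ be the charge after the block of premium $q_j$. Put $X=x_j$ on $(q_{j-1},q_j]$ and $X(0)=x_0$. Then $\Sigma(w)$ is the premium that $\mathcal A$ pays for its first $w$ units. For $w<x_0$, $\phi(w)$ is the premium of the slot in which its charge first exceeds $w$.

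Fix $w\le x\le x_0$. If $w=x_0$, then (i) holds, because the whole input has $OPT=h$. Otherwise, cut the input just before the slot in which the charge first exceeds $w$. Let $w'\in(w-\delta,w]$ be the charge at the cut. Continue with slots of premium $0$ and a common limit $\delta'\le\delta$, chosen so that $x-w'$ is an integer multiple of $\delta'$. We use the bounds

$$\Sigma(w)\le\Sigma(w')+u\delta,\qquad H(b')\le H(b)+p_{\min}(b'-b)\quad(b\le b').$$

Case I: the charge never exceeds $x$. End the input once the appended volume reaches $c$. Then $OPT=h$, so the final charge $x''\in[w',x]$ satisfies $\Sigma(w')+H(x'')\le\pi h$. Thus (i) holds with $x'=\max\{w,x''\}$, up to an additive $p_{\max}\delta$.

Case II: the charge exceeds $x$ in some slot. End the input just before the first such slot. The charge lies in $(x-\delta,x]$, so the value of $\mathcal A$ is at least $\Sigma(w)+H(x)-p_{\max}\delta$. By the choice of $\delta'$, the appended volume is at least $x-w'$. If $w\ge X(u)$, the input also contains a full block of premium $\phi(w)+\delta$. If $w<X(u)$, it contains at least $w'$ units of premium $u=\phi(w)$. For every $y$ required in (ii), it follows that

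$$OPT\le\phi(w)[y-x+w]^++H(y)+c\delta.$$

Thus (ii) holds up to an additive $(p_{\max}+\pi c)\delta$.

Since $H\ge h$, the function $X$ is $\big(\pi+(p_{\max}+\pi c)\delta/h\big)$-admissible. Let $n\to\infty$. ∎

### F. Proof of Lemma 10

*Proof:* Suppose $Y$ is $\pi'$-feasible with $\pi'<\pi$. Put $\varepsilon=(\pi-\pi')h$ and $\Delta(q)=\int_q^u(Y-X)$. Then $\Delta(u)=0$, and $\Delta(0)\le-\varepsilon$ by (6). Let $\bar q$ be the largest point with $\Delta(\bar q)=-\varepsilon$. For $q\ge\bar q$ and all $s\in\mathcal S$,

$$qY(q)+\int_q^uX+K(Y(q)+s)\le\pi'B(q,s)+\varepsilon\le\pi B(q,s).$$

The hypothesis forces $Y\ge X$ almost everywhere on $[\bar q,u]$. So $\Delta(\bar q)\ge0$, a contradiction. ∎

### G. Proof of Corollary 11

*Proof:* Each equation has a root $\pi$ in the stated interval, by the intermediate value theorem. We show that any such root equals $\pi^*$, which also gives uniqueness. In (a) and (b), Theorem 7 lets us check feasibility at $s=0$ only.

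(a) Write $p=p_{\min}+q$ and $p_0=\eta/\pi\in[p_{\min},\alpha)$. Here $B(q,0)=c\min\{p,\alpha\}$. Put

$$X(q)=m+c\pi\ln\frac{\alpha-\min\{p,p_0\}}{\alpha-p_0},$$

so that $X(0)=c$. For $p\ge p_0$, we have $S_X+K(X)=c\eta=\pi cp_0\le\pi B(q,0)$. For $p<p_0$, the derivative of $S_X+K(X)$ is $(p-\alpha)X'=\pi c$, so (5) holds with equality at $s=0$.

Equality at $q=0$ makes (6) tight. For $p<p_0$, the function $qx+K(x)$ is strictly decreasing on $[0,c]$. So Lemma 10 applies.

(b) Here $z=c-p_{\min}/a$, $az\le u$, and $K(x)=h+\frac a2(z-x)^2$ on $[0,z]$. For $q\le az$, put $y=z-q/a$, so that $B(q,0)=h+\frac a2(z^2-y^2)$. We have $K(0)=\pi B(q,0)$ at $y=y_0$, where $y_0^2/z^2=(\rho-\rho/\pi)/(\rho-1)$.

Put $X=0$ for $q\ge a(z-y_0)$. For smaller $q$, define $X$ parametrically by

$$y(t)=y_0\exp\int_0^t\frac{(1-\tau)\,d\tau}{\pi-\tau+\tau^2},\qquad X=t\,y(t),\qquad0\le t\le1.$$

By the symmetry $\tau\mapsto1-\tau$, twice the integral over $[0,1]$ equals $\int_0^1d\tau/(\pi-\tau+\tau^2)$. This is the right side of the equation in (b), so $y(1)=z$ and $X(0)=z$.

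Differentiation gives $(y-X)\,dX=\pi y\,dy$, which is equivalent to $d(S_X+K(X))=\pi\,dB(q,0)$. So (5) holds with equality at $s=0$ for $q\le a(z-y_0)$. It holds for larger $q$ by (2). Equality at $q=0$ makes (6) tight. Finally, $X\le y$, and $qx+K(x)$ is strictly decreasing on $[0,y]$. So Lemma 10 applies.

(c) Scale money so that $h=1$. Then $u=(\theta-1)/c$, $K=\rho$ on $[0,c)$, and $B(q,s)=\min\{\rho,1+q[c-s]^+\}$. Put $\beta_k=W_k-W_{k-1}$. Since $W_k\le(1+1/k)W_{k-1}$, the numbers $W_{k-1}/k$ are non-increasing, and hence so are the $\beta_k$.

Let $X(q)=\#\{k:\beta_k\ge q\}$. If $X(q)=j$, then $S_X(q)=W_j-W_0\le\pi-1$, with equality at $q=0$.

If $j+s\ge c$, then (5) is immediate. Otherwise $c-s\ge j+1$ and $\beta_{j+1}<q\le u$, so $\beta_{j+1}=W_j/((j+1)\pi)$. Hence

$$S_X(q)+\rho=W_j+\pi\le\pi\big(1+q(c-s)\big).$$

Also $S_X(q)+\rho\le\pi-1+\rho\le\pi\rho$. Thus $X$ is $\pi$-feasible.

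Now let $q\notin\{\beta_1,\dots,\beta_c\}$ and $0\le x<X(q)$. Put $i=\lfloor x\rfloor$ and $s=c-i-1$. Then $x+s<c$ and $q<\beta_{i+1}$, so

$$qx+\int_q^uX+\rho\ \ge\ W_i+\pi\ \ge\ \pi\big(1+(i+1)\beta_{i+1}\big)\ >\ \pi B(q,s).$$

So Lemma 10 applies. If $\theta\ge c\rho$, then $u\ge\rho-1\ge W_0/\pi\ge W_{k-1}/(k\pi)$ for all $k$, which gives (9). ∎

### H. Proof of Theorem 12

*Proof:* Scale money so that $h=1$.

*Upper bound.* The quota $X\equiv z$ is $\theta$-feasible, and $X\equiv0$ is $\rho$-feasible. Put $R=\rho-1$ and $\pi=1+\sqrt{R\Lambda}$. We may assume $\pi\le\theta$. Let $E=K-1$, so that $0\le E\le R$. A quota is $\pi$-feasible if $\int_0^uX\le\pi-1$ and

$$E(X(q)+s)\le\pi\big(qy+E(y+s)\big)\qquad\text{for all }q\in[0,u],\ s\in\mathcal S,\ y\ge0.\tag{13}$$

First suppose that the logarithm attains the minimum in $\Lambda$. Take $X(q)=\min\{z,R/(\pi q)\}$, with $X(0)=z$. Condition (13) is immediate if $y\le X(q)$ or $X(q)=z$. In the remaining case it holds because $\pi qy>R$. By (1) and $\pi\le\theta$,

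$$\int_0^uX\le\frac R\pi\Big(1+\Big[\ln\frac{\pi uz}R\Big]^+\Big)\le\frac{R\Lambda}\pi\le\pi-1.$$

Now suppose that $\Lambda=1+\ell_{\lceil c\rceil-1}$. For $i\ge1$, put $b_i=R\pi^{-i}$ and $z_i=\min\{x:E(x)\le b_i\}\in(0,z]$. Let $X_i(q)$ be the largest positive number $z_i-s$ with $s\in\mathcal S$ and $q(z_i-s)\le b_i$, or $0$ if there is none. Put $X=\sup_iX_i$.

Suppose (13) fails. Choose $i\ge1$ with $b_i<E(X(q)+s)\le\pi b_i$. The first inequality gives $X(q)+s<z_i$. The second gives $qy+E(y+s)<b_i$, so $y\ge z_i-s$ and $q(z_i-s)\le b_i$. Then $X(q)\ge z_i-s$, a contradiction.

To bound the integral, let $f=z_i-\lceil z_i\rceil+1\in(0,1]$. As $q$ decreases, $X_i$ rises by $f$ at $b_i/f$, and by $1$ at $b_i/(f+k)$ for $1\le k\le\lceil z_i\rceil-1$. Therefore $\int_0^uX_i\le b_i\Lambda$, and

$$\int_0^uX\le\Lambda\sum_{i\ge1}b_i=\frac{R\Lambda}{\pi-1}=\pi-1.$$

*Lower bound.* Let $\pi=\pi^*$ for the function (3). If $\pi\ge\rho/2$, we are done. Otherwise $b\triangleq(\rho-\pi)/\pi$ exceeds both $1$ and $\rho/(2\pi)$. Corollary 11(c) and $W_k\ge W_0$ give

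$$\pi-1\ge\sum_{k=1}^c\min\{u,b/k\}.$$

If $b\ge\theta-1$, every term equals $u$, so $\pi\ge\theta\ge M$. Otherwise put $N=\min\{c,(\theta-1)/b\}\ge1$. Then

$$\pi\ge\frac12\int_0^c\min\{u,b,b/x\}\,dx=\frac b2(1+\ln N),$$

so $4\pi^2\ge\rho(1+\ln N)$. In particular $b\le\rho/\pi\le2\sqrt\rho$. Since $\theta>2$ and $\rho>2$ in this case,

$$\frac{\theta(\theta-1)}{\rho-1}\le\frac{4(\theta-1)^2}\rho\le16\Big(\frac{\theta-1}b\Big)^2.$$

Together with $\ell_{c-1}\le1+\ln c$, this gives $\Lambda\le1+\ln16+2\ln N\le4(1+\ln N)$. Hence $\rho\Lambda\le16\pi^2$, and $M\le1+4\pi\le5\pi$. ∎
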